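\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\begin{document}
\def\O{\Omega}
\def\p{\partial}
\def\LT{{L^2(\O)}}
\def\R{\mathbb{R}}
\def\argmin{\mathop{\rm argmin}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}

\title[Short Error Analysis for a Point Tracking Problem]
{A Short Error Analysis for a Control Constrained Point Tracking Problem
via the Mean Value Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
 We give a short proof of the error estimates for the piecewise constant and
 variational discretizations of a point tracking problem for the Poisson equation
 with constant control bounds, on quasi-uniform meshes of convex polygons and
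 polyhedra. The mean value property takes the place of Lagrange multipliers,
 Sobolev regularity of the optimal control and Calder\'on--Zygmund theory.
 The constants in the first order estimates are independent of the regularization
 parameter. The constant in the second order estimate for the variational
 discretization in two dimensions depends on the smallest nonzero tracking
 residual, and an example shows that this is unavoidable.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:Introduction}
 Let $x_1,\ldots,x_J$ be distinct points of a bounded convex polygon or polyhedron
 $\O\subset\R^d$ $(d=2,3)$, which is taken to be open. Fix real numbers
 $d_1,\ldots,d_J$, $a<b$ and $0<\beta\leq1$, and put
 $U=\{u\in\LT:\,a\leq u\leq b\}$. We consider the problem
\begin{equation}\label{eq:OCP}
 \bar u=\argmin_{u\in U}\frac12\Big(\sum_{j=1}^J[y(x_j)-d_j]^2+\beta\|u\|^2\Big),
\end{equation}
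 where the state $y\in H^1_0(\O)$ is determined from $u$ by
\begin{equation}\label{eq:State}
 (\nabla y,\nabla v)=(u,v)\qquad\forall\,v\in H^1_0(\O).
\end{equation}
 Here $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $\LT$.
\begin{remark}\label{rem:ER}
 Since $\O$ is convex, we have $y\in H^2(\O)\subset C(\bar\O)$ and
 $\|y\|_{H^2(\O)}\leq C\|u\|$ (cf. \cite{Grisvard}).
\end{remark}
\par
 Error estimates for \eqref{eq:OCP} with piecewise linear states were obtained in
 \cite{CGY,BDE,AOS,BMV} and \cite[Chapter~11]{VM}, and Brenner and Sung \cite{BS}
 recently gave a unified derivation of the best ones. For piecewise constant
 controls and for the variational discretization the error is $O(h|\ln h|)$. In two
 dimensions it is $O(h)$ for the former and $O(h^2|\ln h|)$ for the latter.
 We give a simpler proof of these four estimates (Theorem~\ref{thm:Main}).
\par
 The closest earlier works are \cite{BS} and the paper \cite{BMV} by Behringer,
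 Meidner and Vexler. Like both of them, we use the interior maximum norm estimate
 of Schatz and Wahlbin \cite{SW}. From \cite{BMV} we take the formulation in terms
 of Green's functions, and the idea that in two dimensions the exact and discrete
 controls coincide near the poles of the adjoint state. Three steps are different.
\begin{itemize}
\item The error due to piecewise constant controls is bounded by comparing
 averages over elements with averages over balls (Lemma~\ref{lem:Average}). This
 needs neither multipliers nor any regularity of $\bar u$.
\item The estimate of \cite{SW} is applied only to functions whose second
 derivatives are locally harmonic (Lemma~\ref{lem:Local}). This replaces the
 $W^{2,p}$ estimates with explicit dependence on $p$ in \cite[Lemma~4.2]{BMV} and
 \cite[Appendix~A]{BS}, as well as the $W^{3,s}$ regularity used in \cite{BS}.
\item The growth of the discrete Green's function in two dimensions follows from
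 the $L^2$ error and one inverse estimate (Lemma~\ref{lem:Growth}). This replaces
 \cite[Lemma~5.7]{BMV}, which rests on \cite{LP}, and \cite[Appendix~B]{BS}.
\end{itemize}
\par
 Sections~\ref{sec:Continuous} and \ref{sec:Discrete} record the optimality
 conditions. Section~\ref{sec:SetUp} reduces the error to that of the Green's
 functions, and Section~\ref{sec:Errors} completes the proof.
 Section~\ref{sec:Conclusion} comments on its scope. Appendix~\ref{append:Example},
 which is not used in the proof, shows that the constant in the second order
 estimate cannot be uniform in $\beta$.
\par
 Unless another dependence is indicated, a constant $C$ depends only on $\O$, $a$,
 $b$, the $x_j$, the $d_j$ and the quasi-uniformity of the meshes. We write
 $B_j(t)$ for the open ball with center $x_j$ and radius $t$, and fix
 $\rho\in(0,1]$ such that the balls $B_j(2\rho)$ are disjoint subsets of $\O$.

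\section{Continuous Problem}\label{sec:Continuous}
 Let $\Phi(x)=-(2\pi)^{-1}\ln|x|$ for $d=2$ and $\Phi(x)=(4\pi|x|)^{-1}$ for $d=3$.
 The Green's function of $\O$ with pole $x_j$ is
\begin{equation}\label{eq:Green}
 G_j=\Phi(\cdot-x_j)+H_j,
\end{equation}
 where $H_j\in H^2(\O)\subset C(\bar\O)$ is the harmonic function for which $G_j=0$
 on $\p\O$. The function $G_j$ is positive in $\O$ and belongs to
 $\LT\cap W^{1,1}(\O)$, and the solution of \eqref{eq:State} satisfies
 $y(x_j)=(G_j,u)$.
\par
 Thus \eqref{eq:OCP} is a strictly convex quadratic problem on $U$, and it has a
 unique solution. Denote the optimal state by $\bar y$, and define the residuals
 and the adjoint state by
\begin{equation}\label{eq:Adjoint}
 r_j=\bar y(x_j)-d_j=(G_j,\bar u)-d_j,\qquad \bar p=r\cdot G=\sum_{j=1}^Jr_jG_j.
\end{equation}
 Here and below, a symbol without the index $j$ stands for the corresponding
 $J$-vector. Note that $|r|\leq C$ because $\bar u\in U$. The necessary and
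 sufficient optimality condition (cf. \cite[Section~2.8]{Troltzsch}) reads
\begin{equation}\label{eq:VI}
 (\bar p+\beta\bar u,u-\bar u)\geq0\qquad\forall\,u\in U.
\end{equation}
 Equivalently, $\bar u=\Pi(-\bar p/\beta)$, where $\Pi(s)=\max(a,\min(b,s))$.

\section{Discrete Problems}\label{sec:Discrete}
 Let $V_h\subset H^1_0(\O)$ consist of the continuous piecewise linear functions on
 a quasi-uniform simplicial mesh $\cT_h$ with largest element diameter $h\leq1/2$.
 We denote the nodal interpolant by $I_h$ and the Ritz projection by $R_h$.
\par
 The control space $W_h$ is either the space of piecewise constants on $\cT_h$ (the
 {\em finite element discretization}) or $\LT$ (the {\em variational
 discretization} of \cite{Hinze}). In both cases the orthogonal projection $Q_h$
 from $\LT$ onto $W_h$ maps $U$ into $U\cap W_h$. The discrete solution
 $(\bar y_h,\bar u_h)$ is defined by \eqref{eq:OCP}--\eqref{eq:State} with
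 $U\cap W_h$ in place of $U$ and $V_h$ in place of $H^1_0(\O)$.
\par
 Define $G_{j,h}\in V_h$ by $(\nabla G_{j,h},\nabla v)=v(x_j)$ for all $v\in V_h$,
 and put
\begin{equation}\label{eq:DAdjoint}
 r_{j,h}=\bar y_h(x_j)-d_j=(G_{j,h},\bar u_h)-d_j,\qquad \bar p_h=r_h\cdot G_h.
\end{equation}
 Testing the discrete optimality condition with $Q_hu$, we obtain
\begin{equation}\label{eq:DVI}
 (Q_h\bar p_h+\beta\bar u_h,u-\bar u_h)\geq0\qquad\forall\,u\in U,
\end{equation}
 that is, $\bar u_h=\Pi(-Q_h\bar p_h/\beta)$. The error $\cE_h\geq0$ is defined by
\begin{equation*}
 \cE_h^2=\sum_{j=1}^J[\bar y(x_j)-\bar y_h(x_j)]^2+\beta\|\bar u-\bar u_h\|^2
 =|r-r_h|^2+\beta\|\bar u-\bar u_h\|^2.
\end{equation*}

\section{Set-Up for the Convergence Analysis}\label{sec:SetUp}
 Let $F=G-Q_hG_h$. As usual, we add \eqref{eq:VI} with $u=\bar u_h$ to
 \eqref{eq:DVI} with $u=\bar u$:
\begin{align*}
 \beta\|\bar u-\bar u_h\|^2&\leq(\bar p-Q_h\bar p_h,\bar u_h-\bar u)\\
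 &=(r\cdot F,\bar u_h-\bar u)+(r-r_h)\cdot(Q_hG_h,\bar u_h-\bar u).
\end{align*}
 By \eqref{eq:Adjoint} and \eqref{eq:DAdjoint} we have
 $(Q_hG_h,\bar u_h-\bar u)=r_h-r+(F,\bar u)$. Hence
 $\cE_h^2\leq(r\cdot F,\bar u_h-\bar u)+\cE_h|(F,\bar u)|$, and Young's inequality
 gives
\begin{equation}\label{eq:Basic}
 \cE_h^2\leq|(F,\bar u)|^2+2(r\cdot F,\bar u_h-\bar u).
\end{equation}
 The next lemma accounts for the presence of $Q_h$ in $F$.
\begin{lemma}\label{lem:Average}
 For the finite element discretization we have
 $(\bar p,Q_h\bar u-\bar u)\leq Ch^2$.
\end{lemma}
\begin{proof}
 Extend $G_j$ and $\bar p$ to $\R^d$ by zero, and $\bar u$ by the formula
 $\bar u=\Pi(-\bar p/\beta)$. Since $\Pi$ is nondecreasing,
\begin{equation*}
 D(x,z)=[\bar p(z)-\bar p(x)][\bar u(x)-\bar u(z)]\geq0 .
\end{equation*}
 Let $A_hv(x)$ be the mean of $v$ over the ball with center $x$ and radius $h$. By
 enlarging the domain of integration and then using the symmetry in $x$ and $z$,
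 we find
\begin{align*}
 (\bar p,Q_h\bar u-\bar u)
 &=\sum_{T\in\cT_h}\frac1{2|T|}\int_T\int_TD\,dz\,dx
 \leq Ch^{-d}\iint_{|x-z|\leq h}D\,dz\,dx\\
 &=C\int_{\R^d}(A_h\bar p-\bar p)\bar u\,dx
 \leq C\sum_{j=1}^J\|G_j-A_hG_j\|_{L^1(\R^d)}.
\end{align*}
\par
 The function $G_j-\Phi(\cdot-x_j)$ is continuous on $\R^d$ and harmonic off
 $\p\O$. At a point of $\p\O$ it does not exceed its means over small balls,
 because $G_j$ is nonnegative and vanishes at that point. It is therefore
 subharmonic on $\R^d$, so that
\begin{equation*}
 G_j-A_hG_j\leq(\Phi-A_h\Phi)(\cdot-x_j).
\end{equation*}
 The left-hand side has integral zero. Hence, by scaling,
\begin{equation*}
 \|G_j-A_hG_j\|_{L^1(\R^d)}\leq2\|\Phi-A_h\Phi\|_{L^1(\R^d)}
 =2h^2\|\Phi-A_1\Phi\|_{L^1(\R^d)}.
\end{equation*}
 The last norm is finite, since $\Phi=A_1\Phi$ outside the unit ball by the mean
 value property.
\end{proof}
\par
 Now let $e_j=G_j-G_{j,h}$ and substitute $F=(G-Q_hG)+Q_he$ in \eqref{eq:Basic}.
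 The first summand vanishes for the variational discretization. Otherwise it
 contributes
\begin{gather*}
 |(G_j-Q_hG_j,\bar u)|\leq Ch\|\nabla G_j\|_{L^1(\O)}\leq Ch,\\
 (\bar p-Q_h\bar p,\bar u_h-\bar u)=(\bar p,Q_h\bar u-\bar u)\leq Ch^2.
\end{gather*}
 We conclude that
\begin{equation}\label{eq:SetUp}
 \cE_h^2\leq2|(e,Q_h\bar u)|^2+2(r\cdot e,\bar u_h-Q_h\bar u)+C_\sharp h^2,
\end{equation}
 with $C_\sharp=0$ for the variational discretization.

\section{Error Estimates}\label{sec:Errors}
\begin{theorem}\label{thm:Main}
 Let $0<\beta\leq1$ and $0<h\leq1/2$. Both discretizations in
 Section~\ref{sec:Discrete} satisfy
\begin{alignat}{2}
 \cE_h^2&\leq Ch^2|\ln h|^2&\qquad&\text{if $d=2,3$},\label{eq:Main1}\\
 \cE_h^2&\leq C\beta^{-1}h^2&\qquad&\text{if $d=2$},\label{eq:Main2}
\end{alignat}
 with $C$ independent of $h$ and $\beta$. The variational discretization also
 satisfies
\begin{equation}\label{eq:Main3}
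 \cE_h^2\leq C_\mu\beta^{-1}h^4|\ln h|^2\qquad\text{if $d=2$}.
\end{equation}
 Here $\mu$ is any positive number such that $|r_j|\geq\mu$ whenever $r_j\neq0$,
 and $C_\mu$ depends on $\mu$ but not otherwise on $\beta$, and not on $h$.
\end{theorem}
\begin{remark}\label{rem:Constants}
 These are the estimates in \cite[Sections~5.3--5.5]{BS}, where $\beta^{-1}$
 appears in the equivalent form $1+\beta^{-1}$. A number $\mu$ always exists, so
 \eqref{eq:Main3} involves no additional hypothesis. The convention in \cite{BS} is
 that all constants are independent of $\beta$. However, the proof of
 \eqref{eq:Main3} given there uses interior estimates on balls whose radii depend
 on the residuals, and Proposition~\ref{prop:Example} shows that \eqref{eq:Main3}
 is in general false with a constant independent of $\beta$.
\end{remark}

\subsection{Estimates for $e_j$}\label{subsec:Green}
 Given $f\in\LT$, let $\psi\in H^2(\O)\cap H^1_0(\O)$ solve $-\Delta\psi=f$. Then
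\begin{equation}\label{eq:Duality}
 (e_j,f)=(\psi-R_h\psi)(x_j).
\end{equation}
 Recall the standard bounds $\|\psi-R_h\psi\|\leq Ch^2\|f\|$ and
 $\|\psi-R_h\psi\|_{L^\infty(\O)}\leq Ch^{2-d/2}\|f\|$
 (cf. \cite[Chapter~3]{Ciarlet}). The second one and \eqref{eq:Duality} give the
 estimate of Scott and Casas \cite{Scott,Casas}:
\begin{equation}\label{eq:L2}
 \|e_j\|\leq Ch^{2-d/2}.
\end{equation}
\par
 We use the interior maximum norm estimate \cite[Corollary~5.1]{SW} in the
 following form (see also \cite[Proposition~4.3]{BMV}). There are constants
 $\kappa\geq1$ and $C$ such that, if $\kappa h\leq t\leq\rho$, $\zeta\in H^2(\O)$,
 $\zeta_h\in V_h$ and $(\nabla(\zeta-\zeta_h),\nabla v)=0$ for all $v\in V_h$
 supported in $B_j(t)$, then
\begin{equation}\label{eq:SW}
 |(\zeta-\zeta_h)(x_j)|\leq C\Big(|\ln h|\inf_{v\in V_h}
 \|\zeta-v\|_{L^\infty(B_j(t))}+t^{-d/2}\|\zeta-\zeta_h\|\Big).
\end{equation}
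\begin{lemma}\label{lem:Local}
 If $0<t\leq\rho$ and $f\in\LT$ is constant on $B_j(t)$, then
\begin{equation}\label{eq:Local}
 |(e_j,f)|\leq Ct^{-d/2}h^2|\ln h|\,\|f\|.
\end{equation}
 Consequently,
\begin{equation}\label{eq:L1}
 \int_\O|e_j|\,dx\leq Ch^2|\ln h|^2,\qquad
 \int_\O|x-x_j|^{1/2}|e_j|\,dx\leq Ch^2|\ln h|.
\end{equation}
\end{lemma}
\begin{proof}
 For $t\leq4\kappa h$, \eqref{eq:Local} follows from \eqref{eq:L2}. Let
 $t>4\kappa h$. The second derivatives of $\psi$ are harmonic in $B_j(t)$, so the
 mean value property and Remark~\ref{rem:ER} yield
\begin{equation*}
 \|\psi-I_h\psi\|_{L^\infty(B_j(t/4))}\leq Ch^2\|D^2\psi\|_{L^\infty(B_j(t/2))}
 \leq Ch^2t^{-d/2}\|f\|.
\end{equation*}
 Now \eqref{eq:Local} follows from \eqref{eq:Duality} and from \eqref{eq:SW} on
 $B_j(t/4)$.
\par
 Divide $\O$ into $S_0=\O\setminus B_j(\rho)$ and the annuli
 $S_k=B_j(2^{1-k}\rho)\setminus B_j(2^{-k}\rho)$, $k\geq1$. Take $t=2^{-k}\rho$,
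 and let $f$ be the sign of $e_j$ on $S_k$ and zero elsewhere. Then
 $\|f\|\leq Ct^{d/2}$, and \eqref{eq:Local} gives
 $\|e_j\|_{L^1(S_k)}\leq Ch^2|\ln h|$ for all $k\geq0$. Summation with the weights
 $2^{-k/2}$ proves the second bound in \eqref{eq:L1}. For the first, note that only
 $O(|\ln h|)$ of the sets $S_k$ are not contained in $B_j(h)$, and that
 $\|e_j\|_{L^1(\O\cap B_j(h))}\leq Ch^{d/2}\|e_j\|\leq Ch^2$.
\end{proof}
\begin{lemma}\label{lem:Growth}
 If $d=2$, then
\begin{equation*}
 \Big|G_{j,h}(x)+\frac1{2\pi}\ln(|x-x_j|+h)\Big|\leq C\qquad\forall\,x\in\O.
\end{equation*}
\end{lemma}
\begin{proof}
 Let $x\in T\in\cT_h$ and $c=-(2\pi)^{-1}\ln(|x-x_j|+h)$. For $z\in T$ we have
 $|z-x_j|\leq|x-x_j|+h\leq|z-x_j|+2h$, so \eqref{eq:Green} gives
\begin{equation*}
 |G_j(z)-c|\leq C+\ln(1+2h/|z-x_j|).
\end{equation*}
 The logarithm is at most $\ln3$ outside $B_j(h)$, and its $L^2$ norm on $B_j(h)$
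 is $Ch$ by scaling. Thus $\|G_j-c\|_{L^2(T)}\leq Ch$. By an inverse estimate and
 \eqref{eq:L2},
\begin{equation*}
 |G_{j,h}(x)-c|\leq Ch^{-1}\big(\|e_j\|_{L^2(T)}+\|G_j-c\|_{L^2(T)}\big)\leq C.
 \qedhere
\end{equation*}
\end{proof}
\begin{remark}\label{rem:Credit}
 The first bound in \eqref{eq:L1} is \cite[Lemma~5.3]{BMV}, and \eqref{eq:Local}
 for $f$ vanishing on a fixed ball is \cite[Lemma~5.5]{BMV}. Dyadic annuli are a
 standard device in maximum norm analysis. The lower bound in
 Lemma~\ref{lem:Growth} is implicit in \cite[Appendix~B]{BS}.
\end{remark}

\subsection{First Order Estimates}\label{subsec:First}
 Since $\bar u_h$ and $Q_h\bar u$ take values in $[a,b]$, \eqref{eq:SetUp} and
 \eqref{eq:L1} give
\begin{equation*}
 \cE_h^2\leq C\big(h^4|\ln h|^4+h^2|\ln h|^2+h^2\big),
\end{equation*}
 which proves \eqref{eq:Main1}. For $d=2$ we use \eqref{eq:L2} instead of
 \eqref{eq:L1}. As $\|\bar u_h-Q_h\bar u\|\leq\|\bar u_h-\bar u\|
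 \leq\beta^{-1/2}\cE_h$, we get
\begin{equation*}
 \cE_h^2\leq Ch^2+Ch\beta^{-1/2}\cE_h,
\end{equation*}
 which proves \eqref{eq:Main2}.

\subsection{Second Order Estimate in Two Dimensions}\label{subsec:Second}
 Let $d=2$. For the variational discretization, \eqref{eq:SetUp} becomes
\begin{equation}\label{eq:VDSetUp}
 \cE_h^2\leq2\sum_{j=1}^J\big[(e_j,\bar u)^2+r_j(e_j,\bar u_h-\bar u)\big].
\end{equation}
\par
 Suppose first that $r_j\neq0$. By \eqref{eq:Green} and Lemma~\ref{lem:Growth}, the
 functions $G_k$ and $G_{k,h}$ with $k\neq j$ are bounded by $C$ on $B_j(\rho)$.
 Moreover $|r-r_h||\ln h|\leq C$ by \eqref{eq:Main1}. Applying \eqref{eq:Green} and
 Lemma~\ref{lem:Growth} also to $G_j$ and $G_{j,h}$, we find for $x\in B_j(\rho)$
\begin{equation*}
 \Big|\bar p(x)+\frac{r_j}{2\pi}\ln|x-x_j|\Big|\leq C_\flat,\qquad
 \Big|\bar p_h(x)+\frac{r_j}{2\pi}\ln(|x-x_j|+h)\Big|\leq C_\flat.
\end{equation*}
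 Let $\delta$ be the largest number in $(0,\rho]$ with
 $-\mu\ln(2\delta)\geq2\pi(C_\flat+|a|+|b|)$. We may assume $h\leq\delta$, since
 otherwise \eqref{eq:Main3} follows from \eqref{eq:Main2} with
 $C_\mu=C\delta^{-2}$. On $B_j(\delta)$, both $\bar p$ and $\bar p_h$ then have the
 sign of $r_j$ and modulus at least $|a|+|b|$. Since $\beta\leq1$, the controls
 $\bar u$ and $\bar u_h$ equal the same constant ($a$ or $b$) on this ball, and
 \eqref{eq:Local} gives
\begin{equation}\label{eq:Case1}
\begin{split}
 |(e_j,\bar u)|&\leq C\delta^{-1}h^2|\ln h|,\\
 |(e_j,\bar u_h-\bar u)|&\leq C\delta^{-1}h^2|\ln h|\,\beta^{-1/2}\cE_h.
\end{split}
\end{equation}
\par
 Suppose next that $r_j=0$. Then $|\nabla\bar p|\leq C$ on $B_j(\rho)$. As $\Pi$ is
 bounded and Lipschitz continuous, we have for all $x\in\O$
\begin{equation*}
 |\bar u(x)-\bar u(x_j)|\leq C\min(1,|x-x_j|/\beta)\leq C\beta^{-1/2}|x-x_j|^{1/2}.
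\end{equation*}
 We apply \eqref{eq:Local} with $t=\rho$ to the constant $\bar u(x_j)$, and the
 second bound in \eqref{eq:L1} to the remainder, to obtain
\begin{equation}\label{eq:Case2}
 |(e_j,\bar u)|\leq C\beta^{-1/2}h^2|\ln h|.
\end{equation}
\par
 Inserting \eqref{eq:Case1} and \eqref{eq:Case2} in \eqref{eq:VDSetUp} and using
 Young's inequality, we obtain \eqref{eq:Main3} with $C_\mu=C\delta^{-2}$. This
 completes the proof of Theorem~\ref{thm:Main}.\qed

\section{Concluding Remarks}\label{sec:Conclusion}
 Apart from $H^2$ regularity and textbook facts about harmonic functions and finite
 elements, the only result we have used is \eqref{eq:SW}, and \eqref{eq:Main2} does
 not need it. The mesh size is not required to be small in terms of $\beta$ or of
 the solution. For piecewise constant controls the uniformity in $\beta$ comes from
 Lemma~\ref{lem:Average}, which uses only that $\bar u$ is a bounded nonincreasing
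 function of $\bar p$.
\par
 Our arguments rely on the Laplacian and on constant bounds $a$ and $b$. We have
 not treated the variable coefficients and variable bounds mentioned in the
 closing remarks of \cite{BS}.

\appendix
\section{The Constant in the Second Order Estimate}\label{append:Example}
 The following example justifies Remark~\ref{rem:Constants}. It exploits the known
 fact that the logarithm in pointwise estimates for linear elements can occur
 (cf. \cite{Haverkamp,BLR}).
\par
 Let $\O=(-2,2)\times(-1,1)$, $a=-1$, $b=1$, $J=2$, $x_1=0$ and
 $x_2\in\O\setminus\{0\}$. Cut $\O$ along its diagonals into four triangles, and
 let the meshes $\cT_h$ be their uniform refinements. Choose $s>0$ with
 $sG_2(0)<1/2$, and put $u^*=\Pi(-sG_2)$, $r^*=(0,s)$ and $d_j=(G_j,u^*)-r_j^*$.
\begin{proposition}\label{prop:Example}
 For these data and meshes, the variational discretization satisfies
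\begin{equation*}
 \lim_{\beta\uparrow1}\,\liminf_{h\to0}\frac{\|\bar u-\bar u_h\|}{h^2|\ln h|}=\infty.
\end{equation*}
\end{proposition}
\begin{proof}
 {\em The mesh.} Let $q(\xi,\eta)=\xi^2-\eta^2$ and $\gamma=15/16$. We claim that
\begin{equation}\label{eq:Defect}
 (\nabla I_hq,\nabla v)=-\gamma h^2v(0)\qquad\forall\,v\in V_h.
\end{equation}
 It suffices to take for $v$ the nodal basis function $\phi_z$ of an interior
 vertex $z$. We may then replace $q$ by $q(\cdot-z)$, since the difference is
 affine. If $z=0$, then $q=3h^2/16$ at the four neighbors $(\pm h/2,\pm h/4)$, and
 the left-hand side equals $-(3h^2/16)\|\nabla\phi_0\|^2=-15h^2/16$.
\par
 If $z\neq0$, the six triangles at $z$ form two groups of three. Each group
 consists of translates or point reflections of one triangle $T$, and $z$
 corresponds once to each of the vertices $z_1,z_2,z_3$ of $T$. Since $q$ is even,
 the group contributes $|T|\sum_{i,k}q(z_k-z_i)\nabla\lambda_i\cdot\nabla\lambda_k$,
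 where the $\lambda_i$ are the barycentric coordinates of $T$. This sum is zero,
 because it is the Laplacian of
 $\sum_{i<k}q(z_k-z_i)\lambda_i\lambda_k=I_hq-q$ on $T$. This proves
 \eqref{eq:Defect}.
\par
 {\em The residuals.} By \eqref{eq:VI}, $u^*$ is the optimal control for $\beta=1$,
 with residuals $r^*$. Let $\beta<1$. Adding the variational inequalities for the
 two parameters gives
\begin{equation*}
 |r-r^*|^2\leq(1-\beta)(u^*,\bar u-u^*)\leq C(1-\beta).
\end{equation*}
 Moreover $r_1\neq0$. Otherwise
 $\bar u-u^*=\Pi(-r_2G_2/\beta)-\Pi(-sG_2)$ would be of one sign and orthogonal to
 $G_1>0$. Then $\bar u=u^*$ and $r_2=s$, and the values near $0$ would force
 $\beta=1$.
\par
 Put $\epsilon=r_1^2$ and $S=\{x:\,\epsilon\leq|x|\leq2\epsilon\}$. As
 $\beta\uparrow1$ we have $r_1\ln\epsilon\to0$. Hence $2\epsilon<\rho$ and
 $|\bar p|/\beta<1/2$ on $S$ for all $\beta$ close to $1$. Fix such a $\beta$; the
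 $O$-terms below may depend on it. By \eqref{eq:Local}, $e_j$ is $O(h^2|\ln h|)$ in
 $L^2(\O\setminus B_j(\epsilon/2))$. An inverse estimate for $G_{j,h}-I_hG_j$ on
 the triangles that meet $S$, together with $r_h\to r$, shows that
 $\bar p_h\to\bar p$ uniformly on $S$. For small $h$ we therefore have
\begin{equation}\label{eq:Inactive}
 \beta(\bar u-\bar u_h)=\bar p_h-\bar p\qquad\text{on $S$}.
\end{equation}
\par
 {\em The test function.} Fix a smooth $\chi$ with $\chi(x)=1$ for $|x|\leq1$ and
 $\chi(x)=0$ for $|x|\geq2$. Let $\psi(x)=\chi(x/\epsilon)q(x)$ and
 $f=-\Delta\psi$. Then $f$ is supported in $S$, $\|f\|\leq C\epsilon$ and
 $\psi(x_1)=\psi(x_2)=0$. Since $\psi$ vanishes on $B_2(\rho)$, \eqref{eq:SW} gives
 $(R_h\psi)(x_2)=O(h^2)$.
\par
 The function $\zeta_h=R_h\psi-I_h\psi-\gamma h^2G_{1,h}$ satisfies
 $\|\zeta_h\|=O(h^2)$. By \eqref{eq:Defect}, it also satisfies
 $(\nabla\zeta_h,\nabla v)=0$ for all $v\in V_h$ supported in $B_1(\epsilon)$. Thus
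 $\zeta_h(0)=O(h^2)$ by \eqref{eq:SW} with $\zeta=0$, and Lemma~\ref{lem:Growth}
 yields $(R_h\psi)(0)=(\gamma/2\pi)h^2|\ln h|+O(h^2)$. In view of
 \eqref{eq:Inactive} and \eqref{eq:Main1},
\begin{equation*}
 \beta(\bar u-\bar u_h,f)=\sum_{j=1}^2r_{j,h}(R_h\psi)(x_j)
 =\frac{\gamma r_1}{2\pi}h^2|\ln h|+O(h^2).
\end{equation*}
 The lower limit in the proposition is therefore at least
 $|r_1|/(C\epsilon)=1/(C|r_1|)$, and $r_1\to0$ as $\beta\uparrow1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AOS} H.~Antil, E.~Ot\'arola and A.~J. Salgado,
 {\em Some applications of weighted norm inequalities to the error analysis of
 PDE-constrained optimization problems}, IMA J. Numer. Anal. {\bf 38} (2018),
 852--883.
\bibitem{BMV} N.~Behringer, D.~Meidner and B.~Vexler,
 {\em Finite element error estimates for optimal control problems with pointwise
 tracking}, Pure Appl. Funct. Anal. {\bf 4} (2019), 177--204. Results are numbered
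 as in arXiv:1802.02918.
\bibitem{BLR} H.~Blum, Q.~Lin and R.~Rannacher,
 {\em Asymptotic error expansion and Richardson extrapolation for linear finite
 elements}, Numer. Math. {\bf 49} (1986), 11--37.
\bibitem{BS} S.~C. Brenner and L.-Y. Sung,
 {\em A new error analysis for a point tracking elliptic distributed optimal
 control problem with pointwise control constraints}, arXiv preprint, August 2026.
\bibitem{BDE} C.~Brett, A.~Dedner and C.~Elliott,
 {\em Optimal control of elliptic PDEs at points}, IMA J. Numer. Anal. {\bf 36}
 (2016), 1015--1050.
\bibitem{Casas} E.~Casas,
 {\em $L^2$ estimates for the finite element method for the Dirichlet problem with
 singular data}, Numer. Math. {\bf 47} (1985), 627--632.
\bibitem{CGY} L.~Chang, W.~Gong and N.~Yan,
 {\em Numerical analysis for the approximation of optimal control problems with
 pointwise observations}, Math. Methods Appl. Sci. {\bf 38} (2015), 4502--4520.
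\bibitem{Ciarlet} P.~G. Ciarlet,
 {\em The Finite Element Method for Elliptic Problems}, North-Holland, 1978.
\bibitem{Grisvard} P.~Grisvard,
 {\em Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{Haverkamp} R.~Haverkamp,
 {\em Eine Aussage zur $L_\infty$-Stabilit\"at und zur genauen Konvergenzordnung
 der $H^1_0$-Projektionen}, Numer. Math. {\bf 44} (1984), 393--405.
\bibitem{Hinze} M.~Hinze,
 {\em A variational discretization concept in control constrained optimization:
 the linear-quadratic case}, Comput. Optim. Appl. {\bf 30} (2005), 45--61.
\bibitem{LP} D.~Leykekhman and M.~Pruitt,
 {\em On the positivity of discrete harmonic functions and the discrete Harnack
 inequality for piecewise linear finite elements}, Math. Comp. {\bf 86} (2017),
 1127--1145.
\bibitem{SW} A.~H. Schatz and L.~B. Wahlbin,
 {\em Interior maximum norm estimates for finite element methods}, Math. Comp.
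 {\bf 31} (1977), 414--442.
\bibitem{Scott} R.~Scott,
 {\em Finite element convergence for singular data}, Numer. Math. {\bf 21} (1973),
 317--327.
\bibitem{Troltzsch} F.~Tr\"oltzsch,
 {\em Optimal Control of Partial Differential Equations}, American Mathematical
 Society, 2010.
\bibitem{VM} B.~Vexler and D.~Meidner,
 {\em Numerical Analysis for Elliptic Optimal Control Problems}, Springer, 2025.
\end{thebibliography}
\end{document}
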